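# Off-Policy Evaluation under a Restricted χ²-Divergence Has Dimension Exponent 1 − 2⁻ᴴ

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a policy can be evaluated from logged data that cover it only in the sense of the restricted $\chi^2$-divergence of Duan and Wang (2020). On a fixed instance with a policy-complete linear class, this divergence gives an asymptotic error that is free of the feature dimension $d$. Known guarantees that hold uniformly over instances pay a factor $d$ in squared error. We show that neither is the minimax rate. Suppose that the horizon $H$ is fixed and the feature set has polynomially many vertices. Then the minimax squared error from $K$ episodes is $(1+\chi^2)\,d^{1-2^{-H}}/K$, up to logarithms, however large $K$ is. The rate is attained by a fitted Q-iteration in which a linear program chooses the center of each ridge penalty. The lower bound combines random codebooks with information percolation. For arbitrary feature maps we show that the exponent lies between $1-2^{-H}$ and $1-3^{-H}$.

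## 1 Introduction

In off-policy evaluation (OPE), one estimates the value of a target policy from episodes logged under another policy. Every guarantee needs some measure of how well the data cover the target. For a linear class $\mathcal Q$, Duan and Wang (2020) introduced the restricted divergence

$$\chi^2_{\mathcal Q}(p_1,p_2)=\sup_{f\in\mathcal Q}\frac{\mathbb E_{p_1}[f]^2}{\mathbb E_{p_2}[f^2]}-1 .$$

It is attractive because it asks the data to cover only the *mean* feature vector of the target policy. They proved that fitted Q-iteration (FQI) has error $\mathrm{poly}(H)\sqrt{(1+\chi^2_{\mathcal Q})/K}+O(1/K)$, and they gave a local lower bound of the same form. The dimension is absent from the leading term.

Their remainder and their required sample size, however, depend on how well *every* feature vector is covered. The restricted divergence says nothing about that. We therefore ask what a bound on the restricted divergence guarantees by itself.

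Suppose that episodes have $H$ transitions, that the divergence is at most $\chi^2\ge1$ at each stage, and that the feature set has polynomially many vertices. For fixed $H$ and large $K$, we prove that the minimax error is

$$|\widehat v^\pi-v^\pi|\;\asymp\;\sqrt{\frac{(1+\chi^2)\,d^{\,1-2^{-H}}}{K}}\qquad\text{up to powers of }\ln d .$$

The number of episodes needed for a given small error thus scales as $d^{1/2},d^{3/4},d^{7/8},\dots$ for $H=1,2,3,\dots$.

The technical results are as follows.

- **An estimator.** It runs one ridge regression and one linear program per stage. Its tuning requires neither the behavior policy nor the divergence.
- **A finite-sample upper bound** with the rate above. It is polynomial in $H$ and has no condition number or remainder term. For every fixed horizon, it improves the known factor $\sqrt d$ by a power of $d$.
- **A matching minimax lower bound** for every $K\ge(1+\chi^2)d$. It holds even if the behavior policy is known.
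- **An extension to arbitrary feature maps**, with exponent at most $1-3^{-H}$.

### 1.1 Related Literature

One line of work proves bounds whose leading term is dimension-free. It includes Duan and Wang (2020) and the efficiency theory of Hao et al. (2021). Under realizability alone, Amortila et al. (2026) obtain such a bound for LSTDQ, after a burn-in that depends on a smallest singular value. Their burn-in-free bound uses an empirical coverage parameter and carries a factor $\sqrt d$. Li and Jiang (2026) give a dimension-free bound in terms of learned weights, and a population bound with a higher-order term. They also raise the question of whether dimension dependence in OPE is real or an artifact. Our lower bound shows that the remainders in such results cannot be controlled by the dimension and the restricted divergence.

A second line needs only mean-feature coverage and pays a factor $\widetilde O(\sqrt d)$ (Zanette et al., 2021; Xie et al., 2021). These methods were designed for policy optimization, where Zanette et al. also prove a lower bound. To our knowledge they give the best previous uniform guarantee for evaluation as well. Rarely logged actions are a separate source of dimension dependence (Ma et al., 2022), which our assumptions exclude.

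Several of our tools are borrowed. The case $H=1$ is related to the estimation of quadratic functionals (Bickel and Ritov, 1988). Undersmoothing on separate samples appears in Newey and Robins (2018), and linear corrections to a pilot regression appear in Hirshberg and Wager (2021). The lower bound uses soft covering (Wyner, 1975; Han and Verdú, 1993) and information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

## 2 Problem and Model

Consider a time-inhomogeneous MDP with stages $h=0,\dots,H$, where $H\ge1$. We write $z=(s,a)$ for a state-action pair. Rewards lie in $[0,1]$ and have mean $r_h(z)$. A known target policy $\pi$ and a known initial distribution induce a law $\mu_h^\pi$ for $z_h$. The goal is to estimate

$$v^\pi=\sum_{h=0}^H\mathbb E_{\mu_h^\pi}[r_h].$$

At stage $h$ we are given a linear space $\mathcal Q_h$ of bounded functions, with $\mathbf 1\in\mathcal Q_h$, dimension at most $d$, and basis $\phi_h$. Let $f^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ and $\mathcal P_h^\pi f(z)=\mathbb E[f^\pi(s')\mid z]$. Our first two assumptions are the stagewise versions of those of Duan and Wang.

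**Assumption 1 (Policy completeness).** We have $r_h\in\mathcal Q_h$, and $\mathcal P_h^\pi f\in\mathcal Q_h$ for all $f\in\mathcal Q_{h+1}$.

**Assumption 2 (Episodic data).** The data are $K$ i.i.d. episodes generated by a behavior policy. The law of the logged pair at stage $h$ is denoted by $\bar\mu_h$.

**Assumption 3 (Regular data).** For $\bar\mu_h$-almost every $z$ and all $f\in\mathcal Q_h$, we have $f(z)^2\le C_1d\,\mathbb E_{\bar\mu_h}[f^2]$.

Assumption 3 ensures that the covariance of the logged features can be estimated. It does not involve the target policy. Duan and Wang impose the same inequality at all pairs, logged or not, which makes it a coverage condition.

We say that the features have **$M$ vertices** if each stage has a known set of at most $M$ pairs on which every $f\in\mathcal Q_h$ attains its supremum norm. This holds whenever all feature vectors lie in the convex hull of $M$ of them. Examples are finite MDPs with $M$ pairs per stage, and soft aggregation with anchor pairs on any state space, where $M=d$. Section 6 removes this condition.

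**Notations.** We read $1+\chi^2_{\mathcal Q}(p_1,p_2)$ as the least $C\in[1,\infty]$ such that $\mathbb E_{p_1}[f]^2\le C\,\mathbb E_{p_2}[f^2]$ on $\mathcal Q$. This allows singular covariance matrices. An instance is **$\chi^2$-covered** if $\chi^2_{\mathcal Q_h}(\mu_h^\pi,\bar\mu_h)\le\chi^2$ for all $h$. We write $\|w\|_A=\sqrt{w^\top Aw}$.

## 3 Fitted Q-Iteration with a Movable Ridge Center

### 3.1 The estimator

Split the episodes into $H+1$ batches of size $n=\lfloor K/(H+1)\rfloor\ge1$. Stage $h$ uses only the stage-$h$ transitions $(z_k,r_k',s_k')_{k\le n}$ of batch $h$. Let $\widehat\mu_h$ be the empirical law of these $z_k$.

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\rho_h$ on the vertices such that $G_h=\mathbb E_{\rho_h}[\phi_h\phi_h^\top]$ satisfies

$$\phi_h(z)^\top G_h^{-1}\phi_h(z)\le d\quad\text{at every vertex }z.\tag{1}$$

For a confidence level $\delta\in(0,1)$, define

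$$L=\ln\frac{2(H+1)(M+1)}{\delta},\qquad\kappa=\frac{d^{\,2^{-H-1}}}{8(H+1)^2},$$

$$B_H=1,\qquad B_{h-1}=1+B_h+\kappa B_h^2,\qquad\lambda_h=\frac{2dL}{(\kappa B_h)^2}.$$

> **Algorithm 1.** Let $\widehat Q_{H+1}=0$. For $h=H,\dots,0$:
>
> 1. Form the responses $y_k=r_k'+\widehat Q_{h+1}^\pi(s_k')$.
> 2. For a center $g\in\mathcal Q_h$, define
> $$F_h(g)=\arg\min_{f\in\mathcal Q_h}\Big\{\sum_{k=1}^n(f(z_k)-y_k)^2+\lambda_h\,\mathbb E_{\rho_h}[(f-g)^2]\Big\}.$$
> 3. Choose $g_h$ to minimize $\|F_h(g)\|_\infty$ subject to $\|g\|_\infty\le B_h$. Set $\widehat Q_h=F_h(g_h)$.
>
> **Output:** $\widehat v^\pi=\mathbb E_{\mu_0^\pi}[\widehat Q_0]$.

The map $F_h$ is affine, so Step 3 is a linear program with at most $d+1$ variables and $4M$ constraints.

### 3.2 Relations to other methods

- *Ridge FQI.* Fixing $g_h=0$ gives ordinary ridge FQI in a suitable basis. Shrinking a bounded function toward zero can increase its supremum norm, and that norm sets the scale of the next regression. Moving the center controls this effect.
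- *Constrained critics.* Version-space methods keep each estimate within the natural range of the Q-functions. Algorithm 1 lets the estimates leave that range by a prescribed amount, and gains a smaller bias in return.

## 4 Finite-Sample Error Bound

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, and let the features have $M$ vertices. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$|\widehat v^\pi-v^\pi|\le34(H+1)^2\sqrt{\frac{L\,d^{\,1-2^{-H}}}{n}}\;\sum_{h=0}^H\sqrt{1+\chi^2_{\mathcal Q_h}(\mu_h^\pi,\widehat\mu_h)} .$$

The theorem holds at every sample size. Assumption 3 is needed only to replace $\widehat\mu_h$ by $\bar\mu_h$.

**Corollary 1 (Population form).** *Suppose also that Assumption 3 holds, that the instance is $\chi^2$-covered, and that $n\ge8C_1d\ln((H+1)d/\delta)$. With probability at least $1-2\delta$,*

$$|\widehat v^\pi-v^\pi|\le68(H+1)^{3.5}\sqrt{\frac{L\,(1+\chi^2)\,d^{\,1-2^{-H}}}{K}} .$$

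Complete proofs are in Appendix A.

### 4.1 Proof Outline

Ignore logarithms and factors of $H$. A regression with responses of size $B$ and penalty $\lambda\in[1,d]$ has two effects. It adds $B\sqrt\lambda$ to the value error, in units of $\sqrt{(1+\chi^2)/K}$. It also passes a function of size $B\sqrt{d/\lambda}$ to the preceding stage.

To keep every error term at $\sqrt d/\kappa$, we take $\lambda=d/(\kappa B)^2$. The size then evolves as $\kappa B\mapsto(\kappa B)^2$, so that $\kappa B_0=\kappa^{2^H}$. The last regression has sampling error $B_0$, which must also be at most $\sqrt d/\kappa$. The best choice is therefore $\kappa^{2^H}=\sqrt d$.

## 5 Minimax Lower Bound

The repeated squaring in the upper bound reflects the true difficulty of the problem.

**Theorem 2 (Minimax lower bound).** *For each $H\ge1$ there are constants $c_H>0$ and $d_H$ with the following property. Let $d\ge d_H$, $\chi>0$ and $K\ge(1+\chi^2)d$. There is a family $\mathcal M$ of finite MDPs such that:*

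- *all members share their states, actions, features, initial state, target policy and behavior policy, and the features have at most $d^4$ vertices;*
- *every member is $\chi^2$-covered and satisfies Assumptions 1–3 with $C_1=1$;*
- *every estimator obeys*

$$\max_{\mathcal M}\ \mathbb P\left(|\widehat v^\pi-v^\pi|\ge c_H\sqrt{\frac{\chi^2\,d^{\,1-2^{-H}}}{K(\ln d)^{H-1}}}\right)\ge\frac13 .$$

The complete proof is in Appendix B.

**Remark.** Theorem 2 and Corollary 1 match up to logarithms when $H$ is fixed, $\chi\ge1$, and $d^4\le M\le d^{O(1)}$. There is no conflict with the dimension-free asymptotics of Duan and Wang, because the hard family changes with $K$. As $K$ grows, individual target states become less well covered, while their mean stays equally well covered.

### 5.1 Proof Outline

**One transition.** Align both the mean next-state feature and the reward vector with an unknown vector in $\{\pm1\}^d$, up to a relative sign $\sigma$. Let each be observed with total signal-to-noise ratio $t$. Their correlation reveals $\sigma$ only when $t\gtrsim\sqrt d$. Yet flipping $\sigma$ changes the value by about $\chi\sqrt{t/K}$.

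**Amplification.** Each further stage raises $t$ to about $\sqrt{dt}$. Let $\mathbf x$ be a covered vector and $\mathbf y$ an orthogonal, uncovered vector of the same length. The value function with weights $\mathbf x-\mathbf y$ vanishes at the state $\mathbf x+\mathbf y$, so boundedness does not limit the length of that state. A second stream of probability mass delivers $-\mathbf y$. The resulting mean feature is a multiple of $\mathbf x$. It is covered and has a large value.

**Hiding the sign.** Three devices keep $\sigma$ hidden.

1. We draw $(\mathbf x,\mathbf y)$ block by block from small random codebooks. This keeps the value function bounded on the whole state space. The data carry $O(1)$ information per block, so knowing the codebooks does not help the estimator.
2. We cancel $\mathbf y$ through a telescoping chain. A direct cancellation would leak information about earlier stages.
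3. Every informative sample is a noisy product of two hidden signs. The information about $\sigma$ can then be bounded by counting paths in a graph.

## 6 Extension to Arbitrary Feature Maps

For a general feature set, we use least squares over an inflated supremum-norm ball. Let

$$R_h=\tfrac12(2d)^{3^{-h}},\qquad B_h'=\sqrt{R_h/R_H},$$

and replace Steps 2 and 3 of Algorithm 1 by

$$\widehat Q_h\in\arg\min\Big\{\sum_k(f(z_k)-y_k)^2:\ f\in\mathcal Q_h,\ \|f\|_\infty\le R_hB_h'\Big\}.\tag{2}$$

**Theorem 3 (Arbitrary features).** *Let $d\ge2^{3^H}$. There is a $K_0$, depending only on $(d,H,C_1,\delta)$, such that the following holds for $K\ge K_0$. On every $\chi^2$-covered instance satisfying Assumptions 1–3, with probability at least $1-2\delta$, the estimator based on (2) satisfies*

$$|\widehat v^\pi-v^\pi|\le9(H+1)^{1.5}\sqrt{\frac{(1+\chi^2)\,d^{\,1-3^{-H}}}{\delta K}} .$$

The proof is in Appendix C. Together with Theorem 2, it places the exponent for unrestricted feature maps in $[1-2^{-H},\,1-3^{-H}]$.

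## 7 Summary

A bound on the restricted $\chi^2$-divergence gives a $K^{-1/2}$ rate uniformly over instances, at a cost in dimension that persists at all large sample sizes. With polynomially many vertices, the cost in squared error is $d^{1-2^{-H}}$ up to logarithms. We have not determined the logarithmic factors, the best dependence of the constants on $H$, or the exact exponent for arbitrary feature maps. Our lower bound concerns policy completeness, and the stronger assumption of a linear transition kernel may permit a smaller exponent.

---

# Appendices

## A Proof of the Upper Bound

### A.1 Error decomposition

Let $f_h=r_h+\mathcal P_h^\pi\widehat Q_{h+1}$, which lies in $\mathcal Q_h$ by Assumption 1. Since $\mathbb E_{\mu_h^\pi}[\mathcal P_h^\pi f]=\mathbb E_{\mu_{h+1}^\pi}[f]$, telescoping gives

$$\widehat v^\pi-v^\pi=\sum_{h=0}^H\Delta_h,\qquad\Delta_h:=\mathbb E_{\mu_h^\pi}[\widehat Q_h-f_h].\tag{3}$$

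When analyzing stage $h$, we condition on batches $h+1,\dots,H$ and on the pairs $z_k$ of batch $h$. The responses $y_k$ are then independent, with means $f_h(z_k)$.

### A.2 One regression step

**Lemma A.1.** *Suppose $\|\widehat Q_{h+1}\|_\infty\le B_h-1$. With conditional probability at least $1-\delta/(H+1)$,*

$$\|\widehat Q_h\|_\infty\le B_h+\kappa B_h^2\quad\text{and}\quad|\Delta_h|\le\sqrt{2L}\Big(B_h+\frac{2\sqrt d}{\kappa}\Big)\sqrt{\frac{1+\chi^2_{\mathcal Q_h}(\mu_h^\pi,\widehat\mu_h)}{n}} .$$

*Proof.* Drop the index $h$ where convenient. We have $|y_k|\le B$ and $\|f_h\|_\infty\le B$. Write $f_h=\phi^\top w^*$ and define

$$\nu=\mathbb E_{\mu_h^\pi}[\phi],\quad\Lambda=\sum_k\phi(z_k)\phi(z_k)^\top,\quad A=\Lambda+\lambda G,\quad\xi=\sum_k\phi(z_k)\big(y_k-f_h(z_k)\big).$$

For a center $g=\phi^\top w$, the normal equations show that $F_h(g)$ has coefficient vector

$$w^*+A^{-1}\xi+\lambda A^{-1}G(w-w^*).\tag{4}$$

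For a fixed vector $u$, Hoeffding's inequality and $\Lambda\preceq A$ give

$$|u^\top A^{-1}\xi|\le B\sqrt{2L}\,\|u\|_{A^{-1}}$$

except with probability $2e^{-L}$. Apply this to $\nu$ and to the feature vectors of the $M$ vertices. The total failure probability is at most $\delta/(H+1)$.

The center $g=f_h$ is feasible in Step 3, and for it the last term of (4) vanishes. By (1), $\|\phi(z)\|_{A^{-1}}^2\le d/\lambda$ at every vertex. Hence

$$\|\widehat Q_h\|_\infty\le\|F_h(f_h)\|_\infty\le B+B\sqrt{2Ld/\lambda}=B+\kappa B^2 .$$

Every feasible center satisfies $\|w-w^*\|_G\le\|g-f_h\|_\infty\le2B$, because $\rho_h$ is a probability distribution. Since $\lambda G\preceq A$,

$$|\lambda\nu^\top A^{-1}G(w-w^*)|\le\|A^{-1}\nu\|_{\lambda G}\,\|w-w^*\|_{\lambda G}\le2B\sqrt\lambda\,\|\nu\|_{A^{-1}} .$$

This bound is deterministic, so it applies to the data-dependent center $g_h$. Thus $|\Delta_h|\le B(\sqrt{2L}+2\sqrt\lambda)\|\nu\|_{A^{-1}}$. Finally, $B\sqrt\lambda=\sqrt{2dL}/\kappa$, and

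$$\|\nu\|^2_{A^{-1}}=\sup_{w\ne0}\frac{(\nu^\top w)^2}{w^\top Aw}\le\frac{1+\chi^2_{\mathcal Q_h}(\mu_h^\pi,\widehat\mu_h)}{n}.\qquad\square$$

### A.3 Growth of the radii

**Lemma A.2.** *We have $\kappa B_h\le\sqrt d$ for $0\le h\le H$.*

*Proof.* Let $u_h=\kappa B_h$, so that $u_H=\kappa$ and $u_{h-1}=\kappa+u_h+u_h^2$. It suffices to bound $u_0$.

Since $\kappa\le u_h$, we have $1+u_{h-1}\le(1+u_h)^2$, and so $u_0\le(1+\kappa)^{2^H}$. If $d^{2^{-H-1}}\ge2$, then $1+\kappa\le d^{2^{-H-1}}$, which gives $u_0\le\sqrt d$.

Otherwise $\kappa\le1/(4(H+1)^2)$. In this case $u_h\le2\kappa(H-h+1)$ by downward induction, because this bound implies $u_h^2\le\kappa$. Hence $u_0\le1$. $\square$

### A.4 Proofs of Theorem 1 and Corollary 1

Apply Lemma A.1 for $h=H,\dots,0$. Its first conclusion at stage $h$ is its hypothesis at stage $h-1$, so all its conclusions hold with probability at least $1-\delta$. By Lemma A.2,

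$$\sqrt{2L}\Big(B_h+\frac{2\sqrt d}{\kappa}\Big)\le\frac{3\sqrt{2Ld}}{\kappa}\le34(H+1)^2\sqrt{L\,d^{\,1-2^{-H}}}.$$

Summing in (3) proves Theorem 1.

For the corollary we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It implies the following. If i.i.d. vectors in dimension at most $d$ have second moment $I$ and squared norm at most $C_1d$, then their empirical second moment is at least $I/2$, except with probability $de^{-n/(8C_1d)}$. Apply this to the whitened features on the range of their second-moment matrix. The event

$$\mathcal E_h=\big\{\mathbb E_{\widehat\mu_h}[f^2]\ge\tfrac12\mathbb E_{\bar\mu_h}[f^2]\ \text{ for all }f\in\mathcal Q_h\big\}\tag{5}$$

then fails with probability at most $\delta/(H+1)$. On $\mathcal E_h$ we have $1+\chi^2_{\mathcal Q_h}(\mu_h^\pi,\widehat\mu_h)\le2(1+\chi^2)$. The corollary follows from $n\ge K/(2(H+1))$. $\square$

## B Proof of the Minimax Lower Bound

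Throughout this appendix, $d$ is sufficiently large in terms of $H$.

### B.1 The hard instances

**Sizes.** Let $J=2^{H-1}$, and let $q$ be the largest integer with $2Jq^{2J}+2\le d$. Put

$$D=q^{2J},\qquad m=2JD,\qquad q_h=q^{2^{H-h}}\quad(1\le h\le H).$$

For large $d$ we have $q\ge2$ and $D\ge d/(4J)$. We will use the relations

$$q_h=q_{h+1}^2,\qquad q_1^2=D,\qquad q_H\prod_{h=2}^Hq_h=q_1,\qquad\sum_h\frac1{q_h}\le1.\tag{6}$$

Also set

$$\eta=\frac1{12},\qquad\ell=\sqrt{48\ln d},\qquad\eta_h=\frac{\eta}{(2J\ell)^{2(h-1)}},\qquad\tau_h^2=\frac{\eta_hD}{2Kq_h}.$$

Since $K\ge(1+\chi^2)d$, we have $\tau_h\le1$ and $\chi\tau_h\le1$ for all $h$. We also have $2J\tau_h\le1$ for $h\ge2$.

**Labels.** Take a forest with levels $1,\dots,H$. Level $h$ has $D/q_h$ nodes, and for $h<H$ each of them has $q_{h+1}$ children. Each level has its own copy of $\mathbb R^m$, whose coordinates are divided equally among its nodes. The $2Jq_h$ coordinates of a node form slots $X_1,\dots,X_J,Y_1,\dots,Y_J$, each of size $q_h$.

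A *label* $\omega$ of a node assigns a sign to each of its coordinates. Let $\mathbf x_j,\mathbf y_j\in\mathbb R^m$ agree with $\omega$ on $X_j$ and $Y_j$ respectively, and vanish elsewhere. With $\mathbf y_0=0$, define

$$\mathbf b_j(\omega)=\mathbf x_j+\mathbf y_j-\mathbf y_{j-1},\qquad\boldsymbol\theta_j(\omega)=\mathbf x_j-\sum_{i\ge j}\mathbf y_i .$$

For a single label at level $h$ and all $i,j$,

$$\langle\boldsymbol\theta_i,\mathbf b_j\rangle=0,\qquad\Big\langle\boldsymbol\theta_i,\sum_j\mathbf x_j\Big\rangle=q_h,\qquad\sum_j\mathbf b_j=\sum_j\mathbf x_j+\mathbf y_J.\tag{7}$$

Give each node a *codebook*, which is a list of $D^3$ labels. Call the codebooks *good* if

$$|\langle\boldsymbol\theta_i(\omega),\mathbf b_j(\omega')\rangle|\le\ell\sqrt{q_h}\tag{8}$$

for all $i,j$ and all $\omega,\omega'$ in the codebook of any level-$h$ node. Fix good codebooks, to be chosen in B.6.

A member of $\mathcal M$ is specified by a sign $\sigma$ and one codeword $\omega^\alpha$ for each node $\alpha$. A superscript $\alpha$ denotes evaluation at $\omega^\alpha$. We write $\omega_i$ for the resulting sign of coordinate $i$.

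**States, actions and features.** Stage 0 has the single state $0\in\mathbb R^m$. The states at stage $h\ge1$ are the signed basis vectors $\pm e_l$ and the vectors $\pm\mathbf b_j(\omega)/(\ell\sqrt{q_h})$, for all $j$ and all level-$h$ codewords $\omega$. Each of these states is supported on one node. By (8),

$$|\langle\boldsymbol\theta_j^\alpha,s\rangle|\le1\quad\text{for every state }s\text{ at the level of }\alpha.\tag{9}$$

Features have the form $(1,\zeta,\psi)\in\mathbb R^{2+m}$, and $\mathcal Q_h$ is the span of their coordinates. There are three kinds of action, where $\varepsilon=\pm1$:

| Action at state $s$ | Feature |
|---|---|
| target action | $(1,\ \chi/2,\ s)$ |
| source probe $\varepsilon$ | $(1,\ \varepsilon,\ 0)$ |
| coordinate probe $(\varepsilon,i)$, for $h\ge1$ and $i$ in an $X$-slot | $(1,\ 0,\ \varepsilon\tau_he_i)$ |

Each stage has at most $3m+2+2JD^4\le d^4$ distinct feature vectors.

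The policy $\pi$ always takes the target action. The behavior policy ignores the state and draws $\varepsilon$ uniformly. At stage 0 it takes a source probe. At later stages it takes a source probe with probability $1/2$, and it probes each of the $m/2$ coordinates in $X$-slots with probability $1/m$.

**Transitions.** In the following sums, $\alpha$ ranges over the nodes at the level indicated on the left. Define $T_0=0$ and

$$\mathbf c_1=\frac{\tau_1}m\sum_{\alpha,j}\mathbf x_j^\alpha,\qquad\mathbf c_h=-\frac{\tau_h}m\sum_\alpha\mathbf y_J^\alpha\quad(h\ge2),$$

$$T_h\psi=\frac{\tau_{h+1}}{\tau_hq_h}\sum_\alpha\ \sum_{\beta\text{ child of }\alpha}\ \sum_j\langle\boldsymbol\theta_j^\alpha,\psi\rangle\,\mathbf b_j^\beta\quad(1\le h<H).$$

We choose transitions so that a pair with feature $(1,\zeta,\psi)$ satisfies

$$\mathbb E[s']=\zeta\mathbf c_{h+1}+T_h\psi.\tag{10}$$

- *Target action.* The coefficient in $T_h$ equals $1/(2Jq_{h+1}\cdot\ell\sqrt{q_{h+1}})$. By (9), $T_hs$ is a linear combination of states with total absolute weight at most $1/2$. Also $\|\chi\mathbf c_{h+1}/2\|_1\le\chi\tau_{h+1}/4\le1/2$. The state space is symmetric, so some distribution on it has the mean (10). Use any such distribution.
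- *Source probe.* Draw $l$ uniformly from the $m$ coordinates. Move to $\varepsilon'e_l$, where the sign $\varepsilon'$ has mean $\varepsilon m\,\mathbf c_{h+1}(l)$. This mean has magnitude at most $\tau_{h+1}\le1$.
- *Coordinate probe, with $i$ in slot $X_j$ of $\alpha$.* Draw $l$ uniformly from the $2Jq_h$ coordinates of the children of $\alpha$, and let $\beta$ be its node. Move to $\varepsilon'e_l$, where $\varepsilon'$ has mean $2J\tau_{h+1}\,\varepsilon\,\omega_i\,\mathbf b_j^\beta(l)\in[-1,1]$.

**Rewards.** Rewards vanish before stage $H$. At stage $H$ they are Bernoulli with mean

$$\frac12+\frac\sigma2\sum_\alpha\langle\boldsymbol\theta_1^\alpha,\psi\rangle,$$

which lies in $[0,1]$ by (9).

### B.2 Assumptions and the gap between values

The mean reward and the right side of (10) are linear in the feature. The target feature at $s'$ is affine in $s'$. Hence Assumption 1 holds.

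We claim that for $h\ge1$,

$$\mathbb E^\pi[s_h]=\frac{\chi\tau_h}{2m}\sum_{\alpha,j}\mathbf x_j^\alpha.\tag{11}$$

For $h=1$ this follows from the definition of $\mathbf c_1$. If it holds at $h$, then (7) gives

$$T_h\,\mathbb E^\pi[s_h]=\frac{\chi\tau_{h+1}}{2m}\sum_\beta\Big(\sum_j\mathbf x_j^\beta+\mathbf y_J^\beta\Big).$$

Adding $\chi\mathbf c_{h+1}/2$ cancels the vectors $\mathbf y_J^\beta$, which proves the claim. By (7) and (11),

$$v^\pi=\frac12+\sigma\,\frac{\chi\tau_H}{8J}.\tag{12}$$

Next let $f=w_0+w_0'\zeta+\langle w,\psi\rangle$ and $h\ge1$. With sums over coordinates in $X$-slots,

$$\mathbb E_{\bar\mu_h}[f^2]=w_0^2+\frac{w_0'^2}2+\frac{\tau_h^2}m\sum_iw_i^2,\qquad\mathbb E_{\mu_h^\pi}[f]=w_0+\frac{\chi w_0'}2+\frac{\chi\tau_h}{2m}\sum_i\omega_iw_i .$$

By Cauchy–Schwarz, the restricted divergence is at most $\chi^2/2+\chi^2/8$. At stage 0 it is $\chi^2/4$. The same inequality gives $f(z)^2\le(1+m)\,\mathbb E_{\bar\mu_h}[f^2]$ at every probe. So each instance is $\chi^2$-covered and satisfies Assumption 3 with $C_1=1$.

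### B.3 Reduction to observations on a graph

Form a graph on the coordinates of all levels, with spin $\omega_i$ at coordinate $i$. Add a point $\mathsf o$ with spin $+1$ and a point $\mathsf t$ with spin $\sigma$. Write $\omega_e$ for the product of the spins at the ends of an edge $e$.

The behavior action and its outcome do not depend on the current state. The data therefore consist of $K$ i.i.d. records per stage, independent across stages. In each record, the action and the coordinate $l$ have a law that does not depend on the instance. What remains is one sign, namely $\varepsilon'$ or the reward coded as $\pm1$. After multiplication by a known sign, it is either a fair coin or has mean $\delta_e\omega_e$ for a known edge $e$.

Let $p_e$ be the probability that a record at the relevant stage observes $e$. Call $\gamma_e=2Kp_e\delta_e^2$ the *weight* of $e$. The edges are:

| Type | Endpoints | $p_e$ | $\delta_e$ | $\gamma_e$ |
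|---|---|---|---|---|
| source | $\mathsf o$ and a level-$h$ coordinate, in an $X$-slot if $h=1$ and in $Y_J$ if $h\ge2$ | $\le\frac1m$ | $\tau_h$ | $\le\frac{\eta_h}{2Jq_h}$ |
| inner | $i\in X_j$ of a level-$h$ node, and $l\in X_j\cup Y_j\cup Y_{j-1}$ of a child | $\frac1{2Jq_hm}$ | $2J\tau_{h+1}$ | $\frac{\eta_{h+1}}{q_hq_{h+1}}$ |
| reward | $i\in X_1$ at level $H$, and $\mathsf t$ | $\frac1m$ | $\tau_H$ | $\frac{\eta_H}{2Jq_H}$ |

Here $Y_0$ is empty.

Let $O$ be the data of an experiment that observes each edge independently a $\mathrm{Poisson}(2Kp_e)$ number of times. From $O$ one can simulate $\mathrm{Poisson}(2K)$ records per stage, by adding the uninformative records and the probe signs and then shuffling. Keeping the first $K$ records per stage reproduces the original data, unless some stage has too few. By Chebyshev's inequality, this happens with probability at most

$$2(H+1)/K\le1/24.\tag{13}$$

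For a set $F$ of edges, let $W_\omega$ be the law of the observations on $F$ under spins $\omega$. Let $W_\circ$ be their law when all observed signs are fair coins. One observation contributes a factor $1+\delta_e^2\omega_e\omega_e'$ to the following integral, so averaging over the Poisson counts gives

$$\int\frac{dW_\omega\,dW_{\omega'}}{dW_\circ}=\exp\Big(\sum_{e\in F}\gamma_e\omega_e\omega_e'\Big).\tag{14}$$

The experiment $O$ is defined for all spin configurations, whether or not the labels are codewords. We first study it under uniform labels.

### B.4 Uniform labels hide the sign

**Lemma B.1.** *If $\sigma$ and all $\omega_i$ are independent and uniform, then no test based on $O$ recovers $\sigma$ with probability greater than $1/2+1/24$.*

*Proof.* We first show that $\mathbb E\big[\mathbb E[\sigma\mid O]^2\big]$ is at most a percolation probability. This step is the argument of Abbe and Boix-Adserà (2020).

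Condition on the counts, and consider one observation of an edge $e$. Let $a_0,a_1,a_2$ be the conditional means of $\sigma$, $\sigma\omega_e$ and $\omega_e$ given all other observations. Revealing this observation increases the expected squared posterior mean of $\sigma$ by

$$\frac{\delta_e^2(a_1-a_0a_2)^2}{1-\delta_e^2a_2^2},$$

where the increase is zero if $|a_2|=1$. This is at most $\delta_e^2$ times the increase from revealing $\omega_e$ exactly. For an upper bound, we may therefore replace the observations, one at a time, by observations that reveal $\omega_e$ with probability $\delta_e^2$ and otherwise reveal nothing.

After all replacements, each edge is revealed independently with probability $1-e^{-\gamma_e}\le\gamma_e$. If no revealed path joins $\mathsf t$ to $\mathsf o$, then flipping the spins in the component of $\mathsf t$ preserves the data, and the posterior mean of $\sigma$ is zero. Hence

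$$\mathbb E\big[\mathbb E[\sigma\mid O]^2\big]\le\sum_{\text{simple paths from }\mathsf o\text{ to }\mathsf t}\ \prod_e\gamma_e.\tag{15}$$

A simple path consists of a source edge, some number $k$ of inner edges, and a reward edge. We use four facts.

- The source edges into level $h$ have total weight at most $\eta D/(2q_h)$.
- A coordinate meets at most $3q_h$ edges between levels $h$ and $h+1$. Their total weight is at most $3\eta/q_{h+1}$.
- A coordinate meets at most one reward edge, of weight at most $\eta/(2q_H)$.
- Given its starting level and $k$, a path has at most $2^k$ possible sequences of levels.

*Paths entering at level 1.* Such a path crosses between every two consecutive levels. By (6), these paths contribute at most

$$\sum_{k\ge0}2^k\cdot\frac{\eta q_1}2\cdot\frac{(3\eta)^k}{q_2\cdots q_H}\cdot\frac\eta{2q_H}=\frac{\eta^2}4\sum_{k\ge0}(6\eta)^k=\frac{\eta^2}2 .$$

*Paths entering at a later level.* Give slot $Y_j$ height $2j$ and slot $X_j$ height $2j-1$. An inner edge changes the height by at most one. These paths enter at height $2J$ and leave at height 1, so $k\ge2J-1$. Since $D=q^{2J}$, they contribute at most

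$$\sum_{k\ge2J-1}2^k\cdot\frac{\eta D}2\cdot\Big(\frac{3\eta}q\Big)^k\cdot\frac\eta{2q}\le\frac{\eta^2}2 .$$

Thus (15) is at most $\eta^2$. The best test succeeds with probability $\frac12+\frac12\mathbb E\big|\mathbb E[\sigma\mid O]\big|\le\frac12+\frac\eta2$. $\square$

### B.5 The data say little about any one label

For a node $\alpha$, let $O_\alpha^\uparrow$ be the observations on edges between $\alpha$ and its parent, if it has one. Let $O_\alpha^\downarrow$ be the observations on all other edges that meet $\alpha$ or a descendant of $\alpha$.

If $l$ is a coordinate of a level-$(h+1)$ node, let $\gamma_l$ be the total weight of its edges to the parent node. There are at most $2q_h$ such edges, so

$$\gamma_l\le\frac{2\eta_{h+1}}{q_{h+1}},\qquad\sum_{l\text{ in the node}}\gamma_l\le4J\eta_{h+1}\le\eta.\tag{16}$$

**Lemma B.2.** *Fix $\sigma$, and let the strict descendants of $\alpha$ have independent uniform labels. Let $P_\omega^\alpha$ be the law of $O_\alpha^\downarrow$ when $\alpha$ has label $\omega$. There is a probability law $P_\circ^\alpha$ such that*

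$$\int\frac{(dP_\omega^\alpha)^2}{dP_\circ^\alpha}\le e^{1/2}\quad\text{for every }\omega.$$

*Proof.* We use downward induction on the level $h$ of $\alpha$. Given $\omega$, the data $O_\alpha^\downarrow$ split into independent parts. One part consists of the source and reward edges at $\alpha$. The others are the pairs $(O_\beta^\uparrow,O_\beta^\downarrow)$ for the children $\beta$. We take $P_\circ^\alpha$ to be a product over the parts, so the integrals multiply.

The first part has total weight at most $\eta$. With reference law $W_\circ$, it contributes at most $e^\eta$ by (14). This settles the case $h=H$.

For a child $\beta$, use the reference law $W_\circ\otimes\bar P^\beta$, where $\bar P^\beta$ is the marginal law of $O_\beta^\downarrow$. The likelihood ratio is the average of $dW/dW_\circ$ over the posterior of the label of $\beta$ given $O_\beta^\downarrow$. Let $\omega',\omega''$ be conditionally independent draws from this posterior. In (14) the spins of $\alpha$ appear squared and cancel. The child therefore contributes

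$$\mathbb E\,e^\Gamma,\qquad\Gamma=\sum_l\gamma_l\,\omega_l'\omega_l''.$$

By Jensen's inequality and the induction hypothesis, the mutual information satisfies

$$I(\omega';O_\beta^\downarrow)\le\max_{\tilde\omega}\mathrm{KL}(P_{\tilde\omega}^\beta\,\|\,P_\circ^\beta)\le\tfrac12 .$$

The coordinates of $\omega'$ are independent and uniform. Pinsker's inequality then gives

$$\sum_l\mathbb E[\omega_l'\omega_l'']=\sum_l\mathbb E\big[\mathbb E[\omega_l'\mid O_\beta^\downarrow]^2\big]\le2\sum_lI(\omega_l';O_\beta^\downarrow)\le2I(\omega';O_\beta^\downarrow)\le1 .$$

Each summand is nonnegative, so (16) yields $\mathbb E\Gamma\le2\eta/q_{h+1}$.

Next let $V=\sum_l\gamma_l^2\le2\eta^2/q_{h+1}$. If $\omega'$ and $\omega''$ were independent, $\Gamma$ would be a Rademacher sum and would satisfy $\mathbb E\exp(\Gamma^2/4V)\le\sqrt2$. By data processing, $I(\omega';\omega'')\le1/2$. The Donsker–Varadhan inequality therefore gives

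$$\mathbb E\Gamma^2\le4V\big(\tfrac12+\ln\sqrt2\big)\le8\eta^2/q_{h+1}.$$

Since $|\Gamma|\le\eta\le1$, we have $e^\Gamma\le1+\Gamma+\Gamma^2$. Each of the $q_{h+1}$ children thus contributes at most $1+(2\eta+8\eta^2)/q_{h+1}$. The product over all parts is at most $\exp(3\eta+8\eta^2)\le e^{1/2}$. $\square$

### B.6 Choosing the codebooks

For codebooks $\mathcal C$, let $\mathbb P_{\mathcal C}$ be the law of $(\sigma,O)$ when $\sigma$ is uniform and each node independently picks a uniform entry of its codebook. Let $\mathbb P_{\rm unif}$ be the law of $(\sigma,O)$ in Lemma B.1.

**Lemma B.3.** *There are good codebooks with $\|\mathbb P_{\mathcal C}-\mathbb P_{\rm unif}\|_{\rm TV}\le1/24$.*

*Proof.* Draw all codewords independently and uniformly.

*Goodness.* For an entry paired with itself, (8) follows from (7). For two different entries, the inner product is a sum of at most $3q_h$ independent signs. It violates (8) with probability at most $2e^{-\ell^2/6}=2d^{-8}$. There are at most $D$ nodes, and hence at most $J^2D^7\le d^7$ constraints. So the codebooks are good with probability at least $1-2/d$.

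*Total variation.* Pass from $\mathbb P_{\mathcal C}$ to $\mathbb P_{\rm unif}$ by making the labels uniform one node at a time, in order of decreasing level. When node $\alpha$ is treated, its descendants are already uniform.

Condition on $\sigma$ and on the labels outside the subtree of $\alpha$. The observations other than $(O_\alpha^\uparrow,O_\alpha^\downarrow)$ are independent of this pair and are unaffected by the change. Let $P_\omega$ be the law of the pair when $\alpha$ has label $\omega$, and let $P_\circ=W_\circ\otimes P_\circ^\alpha$. By (14), (16) and Lemma B.2,

$$\int\frac{(dP_\omega)^2}{dP_\circ}\le e^{\eta+1/2}\le e .$$

The codewords $\omega^{(1)},\dots,\omega^{(D^3)}$ of $\alpha$ are i.i.d. and independent of the conditioning. Cauchy–Schwarz in $L^2(P_\circ)$ and the variance formula for an i.i.d. average give

$$\mathbb E\,\Big\|\frac1{D^3}\sum_kP_{\omega^{(k)}}-\mathbb E_\omega P_\omega\Big\|_{\rm TV}\le\frac12\sqrt{\frac e{D^3}}\le D^{-3/2}.$$

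Summing over the nodes gives $\mathbb E\|\mathbb P_{\mathcal C}-\mathbb P_{\rm unif}\|_{\rm TV}\le D^{-1/2}$. With probability at least $1/2$, the distance is therefore at most $2D^{-1/2}\le1/24$. Since $2/d<1/2$, some codebooks have both properties. $\square$

### B.7 Completing the proof of Theorem 2

Fix the codebooks of Lemma B.3, and draw an instance from the prior that defines $\mathbb P_{\mathcal C}$. By (13) and Lemmas B.1 and B.3, any test based on the $K$ episodes recovers $\sigma$ with probability at most $1/2+3/24<2/3$.

Apply this to the test $\operatorname{sign}(\widehat v^\pi-1/2)$. By (12), the test is correct whenever the estimation error is below $\chi\tau_H/(8J)$. So on some instance the error is at least this large with probability at least $1/3$. Finally, $q_H=D^{2^{-H}}$ gives

$$\tau_H^2=\frac{\eta\,D^{\,1-2^{-H}}}{2K\,(192J^2\ln d)^{H-1}},$$

and $D\ge d/(4J)$. This proves the theorem. $\square$

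## C Proof for Arbitrary Feature Maps

The key fact is that projection onto an inflated symmetric convex set has small bias.

**Lemma C.1.** *Let $\Pi$ be the projection onto a closed, convex, origin-symmetric set $\mathcal K$ in a Euclidean space of dimension at most $d$. Let $R\ge1$ and $R\theta\in\mathcal K$. If $\xi$ is a centered Gaussian vector with covariance at most $I$, then for every unit vector $u$,*

$$\mathbb E\langle u,\Pi(\theta+\xi)-\theta\rangle^2\le1+d/R .$$

*Proof.* The function $\Phi(t)=\frac12\mathbb E\,\mathrm{dist}(t+\xi,\mathcal K)^2$ is convex and even, so it is minimized at $0$. Its gradient is $t-\mathbb E\,\Pi(t+\xi)$, which is 1-Lipschitz. Since $R\theta\in\mathcal K$, we have $\Phi(R\theta)\le\frac12\mathbb E\|\xi\|_2^2\le d/2$. Smoothness and then convexity give

$$\|\theta-\mathbb E\,\Pi(\theta+\xi)\|_2^2\le2\big(\Phi(\theta)-\Phi(0)\big)\le\frac2R\big(\Phi(R\theta)-\Phi(0)\big)\le\frac dR .$$

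The map $\Pi$ is 1-Lipschitz, so the Gaussian Poincaré inequality bounds the variance of $\langle u,\Pi(\theta+\xi)\rangle$ by 1. $\square$

**Lemma C.2.** *There is an $\varepsilon_0(d)>0$ with the following property. Let $\xi$ be a sum of independent centered vectors in dimension at most $d$, each of norm at most $\varepsilon_0(d)$, and suppose that $\xi$ has covariance $V\preceq I$. Then $\xi$ can be coupled with $\xi'\sim N(0,V)$ so that $\mathbb E\|\xi-\xi'\|_2^2\le1$.*

*Proof.* Otherwise there is a sequence of counterexamples whose summand bounds tend to zero. Along a subsequence, the dimension is constant and $V$ converges to some $V_\infty$. By the Lindeberg–Feller theorem, the sums converge weakly to $N(0,V_\infty)$. Their second moments converge too, so they converge in the 2-Wasserstein distance. The laws $N(0,V)$ have the same limit, which is a contradiction. $\square$

*Proof of Theorem 3.* The definitions give $1\le R_h\le d$ and $R_{h-1}=4R_h^3$. Hence $B_H'=1$ and

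$$B_{h-1}'=2R_hB_h'\ge1+R_hB_h'.$$

By the constraint in (2), the stage-$h$ responses and the function $f_h$ are bounded by $B_h'$.

Condition as in A.1, and assume the event $\mathcal E_h$ of (5). Let $U\subseteq\mathbb R^n$ be the space of evaluation vectors $(f(z_k))_k$ for $f\in\mathcal Q_h$, and let $P_U$ be the orthogonal projection onto it. Let $\mathcal K\subseteq U$ be the set of evaluation vectors of functions with $\|f\|_\infty\le R_h$. Define

$$\theta=\frac{(f_h(z_k))_k}{B_h'},\qquad\xi=\sum_k\frac{y_k-f_h(z_k)}{B_h'}\,P_Ue_k .$$

Then $R_h\theta\in\mathcal K$, and the evaluation vector of $\widehat Q_h/B_h'$ is $\Pi(\theta+\xi)$. The covariance of $\xi$ is at most $I$. By Assumption 3 and $\mathcal E_h$,

$$\|P_Ue_k\|_2^2=\sup_{f\in\mathcal Q_h}\frac{f(z_k)^2}{\sum_jf(z_j)^2}\le\frac{2C_1d}n .$$

Choose $K_0$ so that $2\sqrt{2C_1d/n}\le\varepsilon_0(d)$ and so that the sample size condition of Corollary 1 holds. Since $\Pi$ is 1-Lipschitz, Lemmas C.1 and C.2 give, for every unit vector $u\in U$,

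$$\big(\mathbb E\langle u,\Pi(\theta+\xi)-\theta\rangle^2\big)^{1/2}\le1+\sqrt{1+d/R_h}\le3\sqrt{d/R_h}.$$

On $\mathcal E_h$, the map $f\mapsto\mathbb E_{\mu_h^\pi}[f]$ is a linear functional of the evaluation vector, with norm at most $\sqrt{2(1+\chi^2)/n}$. Also $B_h'^2\,d/R_h=d/R_H\le2d^{1-3^{-H}}$. Therefore

$$\big(\mathbb E[\Delta_h^2\,\mathbf 1_{\mathcal E_h}]\big)^{1/2}\le6\sqrt{\frac{(1+\chi^2)\,d^{\,1-3^{-H}}}n}.$$

All the events $\mathcal E_h$ hold with probability at least $1-\delta$. Sum the last bound over $h$ using (3) and Minkowski's inequality. Markov's inequality and $n\ge K/(2(H+1))$ then give the theorem. $\square$
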